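\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tN}{\widetilde N}

\begin{document}

\centerline{\large\bf On the power of residual tests against self-excitation}
\vspace{.6cm}

\begin{quotation}\small
A point process model is often checked by rescaling time with the fitted compensator and comparing the unordered increments with an exponential sample. We determine the largest asymptotic power of any such test when the null hypothesis is homogeneous Poisson with unknown rate and the alternative is a uniformly subcritical Hawkes process on $[0,1]$ with constant mean intensity $a_n\to\infty$. Under a smoothness condition on the kernel, the envelope is $\Phi(\sqrt J-z_\alpha)$ whenever $J=\lim\int\gamma_n^2(t)e^{-a_nt}dt$ is finite, where $a_n\gamma_n$ is the stationary covariance density. This holds even if the two hypotheses are asymptotically singular. For smooth kernels of fixed shape and mass which are positive at zero and have memory $1/b_n$, $1\le b_n=O(a_n)$, the event times reveal the excitation if and only if $b_n\to\infty$, whereas the unordered increments do so if and only if $b_n/\sqrt{a_n}\to\infty$. The bootstrap test of Kling and Vetter attains the latter threshold, so no other distance or calibration can improve on it.
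\end{quotation}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Whether events trigger further events is often the first question asked of a record of earthquakes, eruptions, neural spikes or trades. In statistical terms, one has to decide between a Poisson process and a self-exciting process in the sense of \cite{H71}. A popular approach, described in \cite{O88}, is to fit the null model, to transform the event times with the fitted compensator, and to compare the resulting increments with a standard exponential sample.

\cite{KV24} carry out this comparison through the empirical Laplace transform and calibrate it by a parametric bootstrap. They use the infill model of \cite{CH13}, in which the number of events in $[0,1]$ is of order $a_n\to\infty$, and prove that their test asymptotically keeps its level for inhomogeneous Poisson hypotheses. Its power is studied by simulation, for a homogeneous Poisson hypothesis against Hawkes processes. They also point out that other distances between distributions could take the place of theirs.

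We ask how much can be gained in this way. Call a procedure a \emph{residual test} if it uses the estimated increments but not their order. We keep the homogeneous Poisson hypothesis and take as alternative a Hawkes process with constant mean intensity $a_n$, a smooth kernel $g_n$ and a branching ratio bounded away from one. We show that the power of the best residual test is governed by the number
\[
J_n=\int_0^\infty\gamma_n^2(t)\,e^{-a_nt}\,dt
\]
as long as it stays bounded, where $a_n\gamma_n$ is the covariance density associated with $g_n$. The corresponding quantity for tests based on all the data is $I_n=\int g_n^2(t)dt$. Thus discarding the order discounts the dependence at lag $t$ by the probability that an interval of length $t$ is empty.

For kernels $g_n(t)=\eta b_ng_\circ(b_nt)$ with $0<\eta<1$, a smooth probability density $g_\circ$ with $g_\circ(0)>0$, and $1\le b_n=O(a_n)$, this has sharp consequences. In the whole range $1\ll b_n\ll\sqrt{a_n}$ the hypotheses can be separated with vanishing error probabilities, and yet no residual test has asymptotic power above its level, even for $\eta=0.99$. For $b_n\gg\sqrt{a_n}$ the test of Kling and Vetter is consistent. We also obtain its limiting power on the boundary. For local alternatives with exponential kernel and $b_n/a_n\to u_0>0$, a single value of their Laplace transform gives the best residual test, and the efficiency of this test is $2u_0/(1+2u_0)$.

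Optimal tests of the Poisson hypothesis from the full data go back to \cite{D77}, and contiguous Hawkes alternatives are treated in \cite{DK06}. The recent goodness-of-fit procedures of \cite{BCL25} and \cite{CKL26} use the compensated process as a function of time and are not residual tests in our sense. The closest lower bounds come from the theory of spacings of independent observations. \cite{C61} and \cite{L16} show that permutation invariant spacings tests have trivial power against contiguous densities of the form $1+n^{-1/2}f$. \cite{SR70} find that, among sums of a fixed function of the spacings, the statistic of \cite{G46} is best at distance $n^{-1/4}$. Bounds for the law of an unordered sample with independent coordinates are given in \cite{HN24}. None of this applies to the gaps of a Hawkes process, which are dependent and, in most of our range, not contiguous to the null hypothesis. We know of no earlier power envelope for residual tests against self-excitation.

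Our proof reveals the gaps in order of size instead of in order of time. This bounds the information in the unordered sample by partial sums of derivatives of the log-likelihood with respect to the gaps. We show that these sums are almost deterministic, although the likelihood ratio itself may degenerate.

Section \ref{sec:setting} defines the testing problem and Section \ref{sec:results} states the general theorems. Section \ref{sec:examples} applies them to kernels of a fixed shape. The proofs follow in Section \ref{sec:proofs}.

\section{Setting}\label{sec:setting}

We observe the event times $t_1<\dots<t_m$ of a point process $N_n$ on $[0,1]$, where $m=N_n(1)$. Put $t_0=0$, $\tau=t_m$ and $X_i=t_i-t_{i-1}$. Under the null hypothesis $N_n$ is Poisson with intensity $a_n\theta$ for an unknown $\theta>0$, and we call its law $P_{\theta,n}$. The maximum likelihood estimator is $\hat\theta_n=m/a_n$, so the estimated increments are $mX_1,\dots,mX_m$.

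A \emph{residual test} is a sequence of possibly randomised tests $\varphi_n$ which depend on the data only through
\[
\mathcal R_n=(m,X_{(1)},\dots,X_{(m)}),
\]
where $X_{(1)}<\dots<X_{(m)}$ are the ordered gaps. No continuity or other structure is required. A sequence of tests has \emph{asymptotic level} $\alpha\in(0,1)$ if $\limsup\E_{P_{\theta_n,n}}\varphi_n\le\alpha$ whenever $\theta_n\to\theta\in(0,\infty)$. Moving parameters are allowed in \cite{KV24} as well, and they prevent a test from favouring one value of the unknown rate. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

The test of \cite{KV24} is based on
\[
G_n(u)=\frac1m\sum_{i=1}^m\exp(-umX_i)-\frac1{1+u},\qquad u\ge0,
\]
regarded as an element of $\HH=L^2(\beta(u)du)$ for a positive integrable weight $\beta$. It rejects if $\sqrt{a_n}\|G_n\|$ exceeds the empirical $(1-\alpha)$-quantile of copies simulated under $P_{\hat\theta_n,n}$. We let the number of copies tend to infinity and speak of \emph{the bootstrap test}. It is a residual test, and it remains one under any change of the distance.

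The alternative $Q_n$ is the law of the process with conditional intensity
\begin{equation}\label{alt}
\lambda_n(t)=a_n\mu_n(t)+\int_{[0,t)}g_n(t-s)\,dN_n(s),\qquad\mu_n(t)=1-\int_0^tg_n(s)\,ds .
\end{equation}
This baseline gives $\E\lambda_n(t)=a_n$ for all $t$, so that excitation cannot be detected through a trend. A kernel which does not depend on $n$ corresponds to the infill model. A kernel with memory of order $1/a_n$ corresponds, after a change of scale, to a long observation window. With $*$ denoting convolution, set
\[
r_n=\sum_{k\ge1}g_n^{*k},\qquad\gamma_n(t)=r_n(t)+\int_0^\infty r_n(s)r_n(s+t)\,ds,\qquad J_n=\int_0^\infty\gamma_n^2(t)e^{-a_nt}dt.
\]
The stationary Hawkes process with kernel $g_n$ and mean intensity $a_n$ has covariance density $a_n\gamma_n$.

\section{Results}\label{sec:results}

\begin{condition}\label{cond1}
The kernels $g_n:[0,\infty)\to[0,\infty)$ are twice continuously differentiable, and
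\begin{itemize}
\item[(a)] $\int_0^\infty g_n(t)dt\le\eta_0$ for some fixed $\eta_0<1$;
\item[(b)] $\int_0^\infty(1+a_nt)^{3/2}|g_n''(t)|\,dt=O(a_n^{7/4})$;
\item[(c)] $J_n=O(1)$.
\end{itemize}
\end{condition}

For the families in Section \ref{sec:examples}, (b) follows from (c). The condition allows $I_n$ to grow as fast as $\sqrt{a_n}$.

Write $\langle\cdot,\cdot\rangle_e$ and $\|\cdot\|_e$ for the scalar product and the norm of $L^2([0,\infty),e^{-x}dx)$, and let
\[
\DD f(x)=f(x)-\int_0^xf(y)\,dy .
\]
If $Y$ is standard exponential, then $\DD f(Y)$ is the integral of $f$ with respect to the martingale $x\mapsto1_{\{Y\le x\}}-Y\wedge x$. Therefore
\begin{equation}\label{iso}
\E\,\DD f(Y)=0\qquad\text{and}\qquad\|\DD f\|_e=\|f\|_e ,
\end{equation}
an identity known from \cite{EJ90}. We define
\[
\bar\gamma_n(x)=a_n^{-1}\gamma_n(x/a_n),\qquad\delta_n(x)=(\DD\bar\gamma_n)\big(x\wedge(\log a_n)^2\big).
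\]
Under Condition \ref{cond1}, $\delta_n$ tends to zero uniformly; see \eqref{delta}.

It is convenient to remove the constraint $\sum X_i=\tau$. Given the data, let $\Gamma$ have the gamma distribution with shape $m$ and scale one, and put $Y_i=\Gamma X_i/\tau$. Under every $P_{\theta,n}$ the $Y_i$ are independent standard exponential variables given $(m,\tau)$. Nothing is lost, because $X_i=\tau Y_i/\sum_jY_j$. Our main theorem says that, once sorted, the $Y_i$ also look like an independent sample under the alternative.

\begin{theorem}\label{thm1}
Assume Condition \ref{cond1} and let the data follow $Q_n$. Let $Y_1^*,Y_2^*,\dots$ be i.i.d.\ with hazard rate $1+\delta_n$ and independent of the data. Then there is a constant $K$ such that, for large $n$, the total variation distance between the laws of
\[
(m,\tau,Y_{(1)},\dots,Y_{(m)})\qquad\text{and}\qquad(m,\tau,Y^*_{(1)},\dots,Y^*_{(m)})
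\]
is at most $Ka_n^{-1/4}(\log a_n)^K$. Here the $Y^*_{(i)}$ are the order statistics of $Y_1^*,\dots,Y_m^*$.
\end{theorem}

This yields the power envelope.

\begin{theorem}\label{thm2}
Assume Condition \ref{cond1} and $J_n\to J$. Then every residual test of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\E_{Q_n}\varphi_n\le\Phi\big(\sqrt J-z_\alpha\big).
\]
For $J>0$ the bound is attained by the residual test which rejects if $\sum_{i\le m}\DD\delta_n(Y_i)>z_\alpha\sqrt m\,\|\delta_n\|_e$, and this test has asymptotic level $\alpha$.
\end{theorem}

To describe the bootstrap test, let $W$ be a standard Brownian motion and, for $\|h\|_e<\infty$, set
\[
\GG_h(u)=\frac{u^2}{(1+u)^2}\int_0^\infty e^{-ux}\Big(h(x)e^{-x}\,dx+e^{-x/2}\,dW(x)\Big).
\]

\begin{theorem}\label{thm3}
The bootstrap test has asymptotic level $\alpha$. If Condition \ref{cond1} holds and $\|\sqrt{a_n}\,\bar\gamma_n-h\|_e\to0$, then $\sqrt{a_n}G_n$ converges weakly in $\HH$ to $\GG_h$ under $Q_n$. In this case the power of the test tends to $\PP(\|\GG_h\|>q_\alpha)$, where $q_\alpha$ is the $(1-\alpha)$-quantile of $\|\GG_0\|$.
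\end{theorem}

The null limit $\GG_0$ is the one that arises in Laplace transform tests of exponentiality for i.i.d.\ data; see \cite{He93}.

\section{Examples}\label{sec:examples}

\begin{condition}\label{cond2}
We have $g_n(t)=\eta_nb_ng_\circ(b_nt)$ with $0<\eta_n\le\eta_0<1$ and $1\le b_n=O(a_n)$. The shape $g_\circ$ is a twice continuously differentiable probability density on $[0,\infty)$ with $g_\circ(0)>0$ and $\int(1+t)^{3/2}|g_\circ''(t)|dt<\infty$.
\end{condition}

This covers the exponential kernel and all power laws $g_\circ(t)=(p-1)(1+t)^{-p}$ with $p>1$. We call a test \emph{consistent} if it has asymptotic level $\alpha$ and its power under $Q_n$ tends to one. As a benchmark we first record what is possible with all the data, in terms of $I_n=\int g_n^2=\eta_n^2b_n\int g_\circ^2$. The arguments for this are standard, and part (b) adapts \cite{DK06} to an unknown rate.

\begin{lemma}\label{lem:full}
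Assume Condition \ref{cond2}.
\begin{itemize}
\item[(a)] A consistent test exists if and only if $I_n\to\infty$.
\item[(b)] If $b_n\to\infty$ and $I_n\to I\in(0,\infty)$, the largest limiting power among all tests of asymptotic level $\alpha$ is $\Phi(\sqrt I-z_\alpha)$.
\end{itemize}
\end{lemma}

For residual tests, the threshold depends only on the size $g_n(0)$ of the jump of the intensity at an event.

\begin{corollary}\label{cor1}
Assume Condition \ref{cond2}.
\begin{itemize}
\item[(a)] If $g_n(0)/\sqrt{a_n}\to0$, every residual test of asymptotic level $\alpha$ has $\limsup\E_{Q_n}\varphi_n\le\alpha$.
\item[(b)] A consistent residual test exists if and only if $g_n(0)/\sqrt{a_n}\to\infty$. In that case the bootstrap test is consistent.
\end{itemize}
\end{corollary}

For a fixed branching ratio $\eta_n=\eta$ we obtain the following picture.

\begin{center}
\begin{tabular}{lll}
\hline
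decay rate & all tests & residual tests\\
\hline
$b_n=O(1)$ & none is consistent & limiting power at most $\alpha$\\
$1\ll b_n\ll\sqrt{a_n}$ & some are consistent & limiting power at most $\alpha$\\
$b_n\asymp\sqrt{a_n}$ & some are consistent & envelope $\Phi(\sqrt{J_n}-z_\alpha)+o(1)$\\
$b_n\gg\sqrt{a_n}$ & some are consistent & the bootstrap test is consistent\\
\hline
\end{tabular}
\end{center}

For the exponential shape $g_\circ(t)=e^{-t}$ we have $r_n(t)=\eta_nb_ne^{-(1-\eta_n)b_nt}$, and hence
\begin{equation}\label{expo}
\gamma_n(t)=\frac{\eta_n(2-\eta_n)b_n}{2(1-\eta_n)}\,e^{-(1-\eta_n)b_nt},\qquad J_n=\frac{\gamma_n^2(0)}{a_n+2(1-\eta_n)b_n}.
\end{equation}

\begin{corollary}\label{cor2}
Assume Condition \ref{cond2} with $g_\circ(t)=e^{-t}$, $b_n/a_n\to u_0$ and $J_n\to J\in(0,\infty)$. The following tests have asymptotic level $\alpha$ and attain the envelope of Theorem \ref{thm2}.
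\begin{itemize}
\item[(a)] For $u_0>0$, reject if $\sqrt m\,G_n(u_0)>z_\alpha u_0^2(1+u_0)^{-2}(1+2u_0)^{-1/2}$.
\item[(b)] For $u_0=0$, reject if $\sqrt m\,(m\sum_iX_i^2-2)>2z_\alpha$, which is Greenwood's test.
\end{itemize}
In case (a), $I_n\to I\in(0,\infty)$, and the efficiency relative to the best of all tests is
\[
\frac JI=\frac{2u_0}{1+2u_0}.
\]
\end{corollary}

\begin{remark}
\begin{itemize}
\item[(a)] If the memory of the exponential kernel equals $k$ mean gaps, the efficiency is $2/(k+2)$. A memory of 18 gaps thus already costs nine tenths of the information.
\item[(b)] Replacing $\mu_n$ in \eqref{alt} by the constant $1-\eta_n$ changes the law by a Kullback--Leibler divergence of at most $(1-\eta_0)^{-1}a_n\int_0^1(\int_t^\infty g_n)^2dt$. In Corollary \ref{cor2}(a) this is $O(a_n\eta_n^2/b_n)=o(1)$, so that result also holds for a constant baseline.
\item[(c)] We make no claim about null hypotheses other than the homogeneous Poisson one, or about branching ratios tending to one. Diagnostics which use the order of the increments are not subject to our bounds.
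\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proofs}

We put $T=a_n$, stretch time by the factor $T$ and drop the index $n$. Thus $N$ lives on $[0,T]$, the quantities $t_i$, $X_i$, $\tau$ are multiplied by $T$, and the $Y_i$ are unchanged. The kernel becomes $g(y)=g_n(y/T)/T$, and likewise for $r$ and $\gamma=\bar\gamma_n$. In particular $J_n=T\|\gamma\|_e^2$. We take $T$ large and set
\[
\eps=T^{-1/4},\qquad x_*=(\log T)^2,\qquad H(y)=\int_0^yg(v)\,dv .
\]
The letters $K$ and $\kappa$ stand for large and small positive constants, and $\rho$ for a factor $K(\log T)^K$. Their values may differ between occurrences. A quantity is \emph{negligible} if it is $O(T^{-p})$ for every $p$. Expectations refer to $Q_n$ unless stated otherwise, $\|\cdot\|_{L^2}$ is the norm of a random variable, and $\|\cdot\|_p$ that of a function on $[0,\infty)$.

\subsection{Preliminaries}

\emph{The kernel.} Condition \ref{cond1}(b) reads $\int(1+y)^{3/2}|g''(y)|dy\le K\eps$. As $g$ is integrable, $g$ and $g'$ vanish at infinity. So $\hat g(y)=\int_y^\infty|g''|$ and $\bar g(y)=\int_y^\infty\hat g$ are decreasing majorants of $|g'|$ and $g$. Fubini's theorem and Minkowski's inequality give
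\begin{equation}\label{gb}
\hat g(0)+\bar g(0)+\int_0^\infty\sqrt{1+y}\,\hat g(y)\,dy+\|\bar g\|_2\le K\eps .
\end{equation}
In particular $\sqrt y\,g(y)\le K\eps$, and subadditivity of the square root yields $\sqrt y\,g^{*k}(y)\le K\eps k\eta_0^{k-1}$. Together with Young's inequality and $r'=g'+g(0)r+g'*r$ we get
\begin{equation}\label{rb}
\|r\|_1\le K,\qquad\|r\|_2+\|r\|_\infty+\|r'\|_\infty+\sup_y\sqrt y\,r(y)\le K\eps .
\end{equation}
It follows that $\|\gamma\|_1\le K$ and $\|\gamma\|_\infty+\|\gamma'\|_\infty\le K\eps$, so that
\begin{equation}\label{delta}
|\delta(x)|\le\rho\eps,\qquad|\delta(x)-\delta(y)|\le K\eps|x-y|,\qquad\sqrt T\,\|\delta-\DD\gamma\|_e\to0 .
\end{equation}
Let $\zeta(x)=g(x)+(\int_0^xg^2)^{1/2}$. Since $g\le\gamma$, Condition \ref{cond1}(c) and the Cauchy--Schwarz inequality show
\begin{equation}\label{zeta}
\zeta(x)\le K\eps,\qquad T\|\zeta\|_e^2\le4J_n\le K,\qquad H(x)\le\min\big\{\sqrt x\,\zeta(x),\,Ke^{x/2}T^{-1/2}\big\}.
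\end{equation}

\emph{Martingales.} Let $\tN$ be $N$ minus Lebesgue measure and, for $s\le t$, let
\[
\xi_s(t)=\int_{[0,s)}g(t-v)\,d\tN(v),\qquad\xi(t)=\xi_t(t).
\]
The intensity is $\lambda(t)=1-H(t)+\sum_{t_i<t}g(t-t_i)=1+\xi(t)$, and it is at least $1-\eta_0$. With $dM=dN-\lambda\,dt$ we have $d\tN=dM+\xi\,dt$. Solving the resulting Volterra equation gives $\xi(t)=\int_{[0,t)}r(t-s)dM(s)$. Hence $\E\lambda(t)=1$ and, for deterministic $f$,
\begin{equation}\label{mart}
\Big\|\int f\,d\tN\Big\|_{L^2}\le(1+\|r\|_1)\|f\|_2,\qquad\E\,\xi(s)\xi(s+y)=\int_0^sr(v)r(v+y)\,dv .
\end{equation}

\emph{Clusters.} We identify $N$ with its set of points. By \cite{HO74}, it is the union of a Poisson process of finite sets $C\subset[0,T]$. The ancestors arrive at rate $1-H(t)\in[1-\eta_0,1]$, each point $s$ has children at rate $g(\cdot-s)$, and $C$ is the part of one family that lies in $[0,T]$. Let $\nu$ be the intensity measure of these sets. The size of a complete family is dominated by the total progeny of a Galton--Watson tree with Poisson($\eta_0$) offspring, which has an exponential moment. Integrating over the position of the ancestor we find $\kappa_0>0$ such that
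\begin{equation}\label{clus}
\int e^{\kappa_0|C|}\sum_{z\in C}f(z)\,\nu(dC)\le K\int_0^Tf(z)\,dz\qquad\text{for all }f\ge0 .
\end{equation}
The Poincar\'e inequality for Poisson processes \citep[Theorem 18.7]{LP17} states that a square integrable $F(N)$ satisfies
\begin{equation}\label{poin}
\Var F(N)\le\int\|F(N\cup C)-F(N)\|_{L^2}^2\,\nu(dC).
\end{equation}
We usually combine it with the following consequence of \eqref{clus}:
\begin{equation}\label{clus2}
\int\Big(\sum_{z\in C}f(z)\Big)^2\nu(dC)\le K\int_0^Tf^2(z)\,dz .
\end{equation}
Note that \eqref{mart}--\eqref{clus2} only use Condition \ref{cond1}(a).

\emph{The likelihood.} On the event of $m$ points, $(X_1,\dots,X_m)$ has Lebesgue density $e^\ell$ on $\{x_i>0,\ \sum x_i<T\}$, where
\[
\ell=\sum_{k\le m}\log\lambda(t_k)-\sum_{k\le m}H(T-t_k)-\int_0^T(1-H(t))\,dt .
\]
This function is continuously differentiable up to the boundary. Increasing $x_i$ shifts $t_i,\dots,t_m$ to the right. Therefore $\partial_i\ell=w(t_i)$, where
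\begin{equation}\label{defw}
w(u)=\sum_{t_k\ge u}\Big\{\frac1{\lambda(t_k)}\Big(-g(t_k)+\sum_{t_j<u}g'(t_k-t_j)\Big)+g(T-t_k)\Big\}.
\end{equation}
The function $w$ is constant on each $(t_{i-1},t_i]$ and vanishes on $(\tau,T]$. We regard $\lambda$, $\xi_s$ and $w$ as functionals of an arbitrary finite set $\omega\subset[0,T]$, and add an index $\omega$ when needed. All three are bounded by $K(1+|\omega|)^2$. As each moment of $m$ grows polynomially in $T$, events of negligible probability contribute negligibly to their moments.

Call $\omega$ \emph{regular} if it meets every subinterval of $[0,T]$ of length $x_*$ and if
\[
\big||\omega\cap\Delta|-|\Delta|\big|\le x_*^2\sqrt{1+|\Delta|}\qquad\text{for all intervals }\Delta\subset[0,T],
\]
where $|\Delta|$ is the length. Let $\Omega_0$ be the event that $N\cup C$ is regular for every $C\subset[0,T]$ with $|C|\le x_*$.

\begin{lemma}\label{lem:reg}
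Under Condition \ref{cond1}(a) and (b), $\PP(\Omega_0^c)$ is negligible, and every regular set satisfies $\sup_{s\le t}|\xi_s(t)|+\sup_u|w(u)|\le\rho\eps$.
\end{lemma}

\begin{proof}
For an interval $\Delta$ and $\vartheta=\pm\frac12\kappa_0(1+|\Delta|)^{-1/2}$, \eqref{clus} gives
\[
\log\E e^{\vartheta\tN(\Delta)}=\int\big(e^{\vartheta|C\cap\Delta|}-1-\vartheta|C\cap\Delta|\big)\nu(dC)\le K\vartheta^2|\Delta|\le K .
\]
So, up to negligible probability, $|\tN(\Delta)|\le x_*\sqrt{1+|\Delta|}$ for all intervals whose end points are integers or $T$. By monotonicity the bound extends to all intervals at the cost of a constant factor. The ancestors alone meet every interval of length $x_*$, again up to negligible probability. This proves the first claim.

Let the set be regular. If $f$ is continuously differentiable and vanishes at infinity, and $v$ is an end point of $\Delta$, then writing $f(y)=-\int_y^\infty f'$ shows
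\begin{equation}\label{ibp}
\Big|\int_\Delta f(|t-v|)\,d\tN(t)\Big|\le\rho\int_0^\infty\sqrt{1+y}\,|f'(y)|\,dy .
\end{equation}
With $f=g(t-s+\cdot)$ and \eqref{gb} we get $|\xi_s(t)|\le\rho\eps$. Next put $\chi(t,u)=\int_{[0,u)}g'(t-s)d\tN(s)$. The inner bracket in \eqref{defw} equals $\chi(t_k,u)-g(t_k-u)$, and $\int_u^T(g(T-t)-g(t-u))dt=0$. Hence
\[
w(u)=\int_{[u,T]}\frac{\chi(t,u)+g(t-u)\xi(t)}{\lambda(t)}\,dN(t)+\int_{[u,T]}\big(g(T-t)-g(t-u)\big)\,d\tN(t).
\]
By \eqref{ibp}, the last integral is at most $\rho\eps$ in modulus, $\int_{[u,T]}g(t-u)dN(t)\le1+\rho\eps$, and $|\chi(t,u)|\le\rho\int_{t-u}^\infty\sqrt{1+y}\,|g''(y)|dy$. Since $N[u,u+y]\le\rho(1+y)$, the latter bound gives
\[
\int_{[u,T]}|\chi(t,u)|\,dN(t)\le\rho\int_0^\infty(1+y)^{3/2}|g''(y)|\,dy\le\rho\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We use two lemmas, which are proved in the next two subsections. The first bounds the information in an unordered sample with arbitrary dependence. Here and below $0/0=0$.

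\begin{lemma}\label{lem:ent}
Let $m$ be fixed and let $Y$ have density $\exp(-\sum y_i+U(y))$ on $(0,\infty)^m$. Suppose that $U$ is bounded and continuously differentiable, with a gradient that is bounded on $\{\sum y_i\ge c\}$ for every $c>0$. Let $Y_1^*,\dots,Y_m^*$ be i.i.d.\ with hazard rate $1+\delta$, where $|\delta|\le1/2$. Then the Kullback--Leibler divergence of the order statistics of $Y$ from those of $Y^*$ is at most
\[
2\,\E\int_0^\infty\frac{\big(\sum_{i:\,Y_i>y}(\partial_iU(Y)+\delta(y))\big)^2}{\#\{i:Y_i>y\}}\,dy .
\]
\end{lemma}

For $x>0$ let $N^x$ be the counting measure of the points $t_i$ with $X_i>x$, and let $S(x)$ be its total mass. Define
\[
dV=dN^x-e^{-x}dt,\qquad V(t)=V[0,t],\qquad B_x=\int_0^Tw\,dN^x,\qquad A_x=\int_0^Tw\,dV .
\]

\begin{lemma}\label{lem:mom}
Under Condition \ref{cond1} the following bounds hold uniformly in $x$.
\begin{itemize}
\item[(a)] $\E V(\Delta)^2\le\rho e^{-x}(1+|\Delta|)$ for all $x\in(0,\log T]$ and all intervals $\Delta\subset[0,T]$.
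\item[(b)] $\E\big(A_x+Te^{-x}\delta(x)\big)^2\le\rho\eps^2\,Te^{-x}\big(1+Te^{-x}\zeta^2(x)\big)$ for almost all $x\in(0,\log T]$.
\end{itemize}
\end{lemma}

Let $\mathcal E=\{|m-T|\le x_*^2\sqrt{1+T},\ \tau\ge T-x_*\}$, which contains $\Omega_0$. We condition on a value of $(m,\tau)$ in $\mathcal E$. Then $Y$ has a density as in Lemma \ref{lem:ent}, with $U(y)=\ell(\tau y/\sum y_j)$ up to an additive constant. Setting $\sigma=\Gamma/\tau$, we have
\[
\partial_iU(Y)=\sigma^{-1}\big(w(t_i)-\bar w\big),\qquad\bar w=\frac1\tau\sum_jX_jw(t_j)=\frac1\tau\int_0^Tw(u)\,du .
\]
Let $\mathcal K$ be the conditional divergence between the two vectors in the theorem. Lemma \ref{lem:ent} and the substitution $y=\sigma x$ give
\[
\E[1_{\mathcal E}\mathcal K]\le2\,\E\Big[1_{\mathcal E}\,\sigma^{-1}\int_0^\infty\frac{\big(B_x-S(x)\bar w+S(x)\sigma\delta(\sigma x)\big)^2}{S(x)}\,dx\Big].
\]
By \eqref{delta}, $|\sigma\delta(\sigma x)-\delta(x)|\le\rho\eps(1+x)|\sigma-1|$. On $\mathcal E$,
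\[
\E[\sigma^{-1}\mid N]=\frac\tau{m-1}\le2,\qquad\E[\sigma^{-1}(\sigma-1)^2\mid N]=\frac m\tau-2+\frac\tau{m-1}\le\frac\rho T .
\]
Moreover $\E\int(1+x)^2S(x)dx\le\rho T$, because $\int S(x)dx=\tau$ and $S(x_*)=0$ on $\Omega_0$. The event $\mathcal E\setminus\Omega_0$ contributes negligibly. With $F_x=B_x+S(x)(\delta(x)-\bar w)$ we conclude that
\begin{equation}\label{klb}
\E[1_{\mathcal E}\mathcal K]\le\rho\eps^2+8\int_0^\infty\E\Big[1_{\Omega_0}\frac{F_x^2}{S(x)}\Big]dx .
\end{equation}

On $\Omega_0$, Lemma \ref{lem:reg} gives the crude bound $F_x^2/S(x)\le\rho\eps^2S(x)$. The range $x>\log T$ therefore contributes at most $\rho\eps^2x_*\E S(\log T)\le\rho\eps^2$, by Lemma \ref{lem:mom}(a).

Now let $x\le\log T$. Since $S(x)=Te^{-x}+V(T)$, Chebyshev's inequality gives $\PP(S(x)<Te^{-x}/2)\le\rho/(Te^{-x})$. By the crude bound, this event contributes at most $\rho\eps^2$ to the integrand in \eqref{klb}. On its complement we use $B_x=A_x+e^{-x}\tau\bar w$, that is,
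\[
F_x=A_x+Te^{-x}\delta(x)+V(T)\big(\delta(x)-\bar w\big)-(T-\tau)e^{-x}\bar w .
\]
Lemmas \ref{lem:reg} and \ref{lem:mom} then bound the integrand in \eqref{klb} by $\rho\eps^2(1+Te^{-x}\zeta^2(x))$. By \eqref{zeta}, its integral over $(0,\log T]$ is at most $\rho\eps^2$. Hence $\E[1_{\mathcal E}\mathcal K]\le\rho\eps^2$. By the inequalities of Pinsker and Jensen, the total variation distance is at most $\PP(\mathcal E^c)+(\E[1_{\mathcal E}\mathcal K])^{1/2}\le\rho\eps$. \qed

\subsection{Proof of Lemma \ref{lem:ent}}

Let $Z_1<\dots<Z_m$ be the order statistics of $Y$, and put $Z_0=0$. Their density $\bar p$ is the sum of the density of $Y$ over all permutations of the coordinates. Given $Z_j=z_j$ for $j<k$, and for $y>z_{k-1}$, the probability of $Z_k>y$ is proportional to
\[
\int_{0<v_k<\dots<v_m}\bar p(z_1,\dots,z_{k-1},y+v_k,\dots,y+v_m)\,dv .
\]
The assumptions on $U$ permit differentiation in $y$ under the integral. The conditional hazard rate of $Z_k$ is therefore
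\[
\mathsf h_k(y)=m-k+1-\E\Big[\sum_{i:\,Y_i>y}\partial_iU(Y)\ \Big|\ Z_1,\dots,Z_{k-1},\ Z_k>y\Big].
\]
For $Y^*$ the corresponding rate is $\mathsf h_k^*(y)=(m-k+1)(1+\delta(y))$. By the chain rule the divergence equals
\[
\sum_{k=1}^m\E\int_{Z_{k-1}}^{Z_k}\Big(\mathsf h_k\log\frac{\mathsf h_k}{\mathsf h_k^*}-\mathsf h_k+\mathsf h_k^*\Big)dy\ \le\ \sum_{k=1}^m\E\int_{Z_{k-1}}^{Z_k}\frac{(\mathsf h_k-\mathsf h_k^*)^2}{\mathsf h_k^*}\,dy .
\]
For $Z_{k-1}<y<Z_k$ exactly $m-k+1$ coordinates exceed $y$. The claim now follows from $\mathsf h_k^*\ge(m-k+1)/2$ and the conditional Jensen inequality. \qed

\subsection{Proof of Lemma \ref{lem:mom}}

Fix $0<x\le\log T$.

\emph{Step 1: a single gap.} Let $s\ge0$ and $t=s+x\le T$. If there is no event in $[s,u)$, the intensity at $u$ equals $\lambda_s(u)=1-H(u-s)+\xi_s(u)$. An event at $s$ adds $g(u-s)$ to it. Put $\Xi=\int_s^t\xi_s(u)du$ and
\[
Z=\exp\Big(x-\int_s^t\lambda_s(u)\,du\Big)=\exp\Big(\int_0^xH(y)\,dy-\Xi\Big)\le T .
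\]
Then $\PP(N[s,t)=0)=e^{-x}\E Z$, and we define
\begin{align*}
q(s)&=\E\big[\lambda(t)1_{\{N[s,t)=0\}}\big]=e^{-x}\,\E[Z\lambda_s(t)],\\
p(s)&=e^{-x}\,\E\big[Z\lambda(s)(\lambda_s(t)+g(x))e^{-H(x)}\big].
\end{align*}
By the compensation formula, $N^x$ has mean density $q(t-x)1_{\{t>x\}}$ at time $t$. Likewise, the mean measure of the gaps $X_1,\dots,X_m$ has the density
\begin{equation}\label{gapdens}
q(0)+\int_0^{T-x}p(s)\,ds
\end{equation}
at $x$, where the first term accounts for $X_1$.

On $\Omega_0$, Lemma \ref{lem:reg} and \eqref{zeta} give $Z=1+O(\rho\eps)$ and
\begin{equation}\label{expZ}
Z\lambda_s(t)=1+\xi_s(t)-\Xi+O\big(\rho(\eps^2+H(x))\big).
\end{equation}
The variables $\xi_s(u)$ are centred, and $\eps^2=T^{-1/2}\le e^{-x/2}$. Hence, by \eqref{zeta},
\begin{equation}\label{qb}
|q(s)-e^{-x}|\le\rho e^{-x/2}T^{-1/2},\qquad q(s)+\PP(N[s,t)=0)\le\rho e^{-x}.
\end{equation}
Next, $e^x(p(s)-q(s))$ is the expectation of
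\[
\xi(s)Z\lambda_s(t)+Z\lambda(s)\big[(\lambda_s(t)+g(x))e^{-H(x)}-\lambda_s(t)\big].
\]
On $\Omega_0$ the second summand equals $g(x)-H(x)+O(\rho\eps\zeta(x))$. Inserting \eqref{expZ} in the first one, we obtain
\begin{equation}\label{pq}
e^x(p(s)-q(s))=\DD g(x)+\E\big[\xi(s)(\xi_s(t)-\Xi)\big]+O\big(\rho(\eps^3+\eps\zeta(x))\big).
\end{equation}
For $0\le y\le x$, \eqref{mart} shows $\|\xi(s)\|_{L^2}\le K\eps$ and $\|\xi(s+y)-\xi_s(s+y)\|_{L^2}\le K\zeta(x)$. Also,
\[
\gamma(y)-g(y)=g*r(y)+\int_0^\infty r(v)r(v+y)\,dv\qquad\text{with}\qquad g*r(y)\le\zeta(x)\|r\|_2 .
\]
A comparison with the covariance in \eqref{mart} gives
\[
\big|\E\,\xi(s)\xi_s(s+y)-(\gamma-g)(y)\big|\le K\eps\zeta(x)+\int_s^\infty r^2(v)\,dv .
\]
So the expectation in \eqref{pq} equals $\DD(\gamma-g)(x)$, up to $1+x$ times this error. By \eqref{rb},
\[
\int_0^T\!\!\int_s^\infty r^2(v)\,dv\,ds=\int_0^\infty(v\wedge T)r^2(v)\,dv\le\sqrt T\,\|r\|_1\sup_v\sqrt v\,r(v)\le KT\eps^3 .
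\]
Since $\DD\gamma(x)=\delta(x)$, integration of \eqref{pq} over $s$ yields
\begin{equation}\label{pqint}
\Big|\int_0^{T-x}(p(s)-q(s))\,ds-Te^{-x}\delta(x)\Big|\le\rho\,Te^{-x}\big(\eps^3+\eps\zeta(x)\big).
\end{equation}

\emph{Step 2: proof of (a).} By \eqref{qb},
\[
|\E V(\Delta)|\le xe^{-x}+\rho|\Delta|e^{-x/2}T^{-1/2}\le\rho e^{-x/2}\sqrt{1+|\Delta|}.
\]
Now add a set $C$ to $N$. A new point $z$ can enter $N^x$ only if $z>x$ and $N[z-x,z)=0$. An old point can leave $N^x$ only if it lies in $(z,z+x]$ for some $z\in C$. So the number of changes caused by $z$ is at most
\[
D_z=1_{\{z>x,\ N[z-x,z)=0\}}+N^x(z,z+x]\le2,
\]
and they all occur in $[z,z+x]$. By \eqref{qb}, $\|D_z\|_{L^2}\le\rho e^{-x/2}$. Hence \eqref{poin} and \eqref{clus2} give $\Var V(\Delta)\le\rho e^{-x}(|\Delta|+x)$, and (a) follows.

\emph{Step 3: the mean of $A_x$.} We have $\E B_x=\sum_m\sum_{i\le m}\int1_{\{x_i>x\}}\,\partial_ie^\ell\,dx_1\cdots dx_m$. Integrate first over $x_i$, from $x$ to $T-\sum_{j\ne i}x_j$. For almost every $x$, the lower boundary terms add up to \eqref{gapdens}. The upper ones live on the face $t_m=T$. There $e^\ell$ equals $\lambda(T)$ times the density of the configuration $\{t_1,\dots,t_{m-1}\}$, and the measure $\prod_{j\ne i}dx_j$ on this face does not depend on $i$. So the upper terms add up to
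\[
\E\big[\lambda(T)\big(S(x)+1_{\{T-\tau>x\}}\big)\big]=\int_0^{T-x}q(s)\,ds+\E[\xi(T)V(T)]+q(T-x).
\]
The same integration by parts with $x_i$ in place of $1_{\{x_i>x\}}$ gives
\[
\E\int_0^Tw(u)\,du=\E\sum_iX_i\,\partial_i\ell=T\,\E\lambda(T)-\E m=0 .
\]
Therefore
\[
\E A_x=\E B_x=-\int_0^{T-x}(p(s)-q(s))\,ds+\E[\xi(T)V(T)]+q(T-x)-q(0).
\]
We apply \eqref{pqint}, part (a) and \eqref{qb}, and note that $T\eps^3=\eps\sqrt T\ge1$. This gives
\begin{equation}\label{meanA}
|\E A_x+Te^{-x}\delta(x)|\le\rho\eps\big(\sqrt{Te^{-x}}+Te^{-x}\zeta(x)\big).
\end{equation}

\emph{Step 4: the variance of $A_x$.} In view of \eqref{meanA} it remains to show $\Var A_x\le\rho\eps^2Te^{-x}$, for which we use \eqref{poin}. Since $|A_x(\omega)|\le K(T+|\omega|)^3$, the event $\Omega_0^c$ and the clusters with $|C|>x_*$ contribute negligibly. So let $|C|\le x_*$ and work on $\Omega_0$. Put $\omega=N\cup C$, and let $V$ and $V'$ be the signed measures belonging to $N$ and $\omega$. Then
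\begin{equation}\label{diffA}
A_x(\omega)-A_x(N)=\int w_\omega\,d(V'-V)+\int(w_\omega-w_N)\,dV .
\end{equation}
By Lemma \ref{lem:reg} and Step 2, the first term is bounded by $\rho\eps\sum_{z\in C}D_z$. For the second one, \eqref{defw} gives
\begin{gather*}
\int w_\omega\,dV=\sum_{t\in\omega}\Big\{\frac{R_\omega(t)}{\lambda_\omega(t)}+g(T-t)V(t)\Big\},\\
R_\omega(t)=-g(t)V(t)+\sum_{s\in\omega,\,s<t}g'(t-s)\big(V(t)-V(s)\big),
\end{gather*}
and the same formula holds with $N$ in place of $\omega$. A point $z\in C$ has three effects. It creates a new summand, it adds $g'(t-z)(V(t)-V(z))$ to $R_N(t)$ for $t>z$, and it changes $1/\lambda_N(t)$ by at most $Kg(t-z)$ for $t>z$. The second term in \eqref{diffA} is thus bounded by
\[
K\sum_{z\in C}\Big\{\bar R(z)+\sum_{t\in N,\,t>z}g(t-z)\bar R(t)\Big\},
\]
where
\[
\bar R(t)=\big(g(t)+g(T-t)\big)|V(t)|+\sum_{s\in\omega}\hat g(|t-s|)\,|V(t)-V(s)| .
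\]
Divide $[0,T]$ into the cells $\Delta_k=[k,k+1)\cap[0,T]$. Each of them contains at most $\rho$ points of $\omega$. For $s\in\Delta_j$ and $t\in\Delta_k$,
\[
|V(t)-V(s)|\le|V(k)-V(j)|+N^x(\Delta_j)+N^x(\Delta_k)+2e^{-x}.
\]
By part (a) the right hand side has $L^2$ norm at most $\rho e^{-x/2}\sqrt{1+|j-k|}$. Minkowski's inequality and \eqref{gb} now give
\[
\Big\|1_{\Omega_0}\sup_{t\in\Delta_k}\bar R(t)\Big\|_{L^2}\le\rho e^{-x/2}c_k,\qquad c_k=\eps+\sqrt T\,\big(\bar g(k)+\bar g((T-k-1)_+)\big).
\]
We set $c_k=0$ for $k>T$. Then $\sum_kc_k^2\le KT\eps^2$, again by \eqref{gb}. The numbers $\pi_i=\sup\{g(y):y\ge0,\ |y-i|\le1\}$ satisfy $\sum_{i\ge0}\pi_i\le K(\|g\|_1+\|g'\|_1)\le K$. Altogether,
\[
\big\|1_{\Omega_0}(A_x(\omega)-A_x(N))\big\|_{L^2}\le\sum_{z\in C}f(z),\qquad f=\rho e^{-x/2}\Big(c_j+\sum_{i\ge0}\pi_ic_{j+i}\Big)\ \text{ on }\Delta_j .
\]
Young's inequality gives $\int_0^Tf^2\le\rho\eps^2Te^{-x}$, and \eqref{clus2} completes the proof. \qed

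\subsection{Proof of Theorem \ref{thm2}}

The count $m$ is overdispersed under $Q_n$. We first show that the unknown rate absorbs this effect.

\begin{lemma}\label{lem:mix}
Assume Condition \ref{cond1}. Every subsequence has a further subsequence along which the law of $(m,\tau)$ under $Q_n$ is at total variation distance $o(1)$ from its law under a mixture of the $P_{\theta,n}$ with $|\theta-1|\le x_*T^{-1/2}$.
\end{lemma}

\begin{proof}
Let $T'=T-x_*$, and replace the process on $(T',T]$ by an independent Poisson process of rate one. If the original and the modified process are built by thinning the same Poisson random measure, they differ with probability at most $\int_{T'}^T\E|\xi(t)|dt\le Kx_*\eps$. Under $P_{\theta,n}$ the corresponding bound is $x_*|\theta-1|$. The new piece is non-empty with probability tending to one, and then $(m,\tau)$ is a function of this piece and of $N[0,T']$. It therefore suffices to match the law of $N[0,T']$.

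Under $Q_n$ this variable is compound Poisson with mean $T'$. By \eqref{clus}, its variance is $v_nT'$ with $1\le v_n\le K$, and its third cumulant is $O(T)$. Pass to a subsequence with $v_n\to v$. Childless ancestors arrive at a rate of at least $c=(1-\eta_0)/e$. Hence $N[0,T']$ is distributed as a sum $\Pi+\Sigma$ of independent variables, where $\Pi$ is Poisson with mean $cT'$ and $\Sigma$ is compound Poisson. The variable $(\Sigma-(1-c)T')/\sqrt T$ converges weakly to $\mathcal N(0,v-c)$.

For the mixture take $\theta=1+\sqrt{(v-1)/T}\,Z1_{\{|Z|\le\log T\}}$ with $Z$ standard normal. Then $N[0,T']$ is distributed as an independent sum $\Pi+\Sigma'$, where $\Sigma'$ is mixed Poisson with conditional mean $(\theta-c)T'$. It has the same normal limit as $\Sigma$. We can thus couple $\Sigma$ and $\Sigma'$, independently of $\Pi$, so that $\Sigma-\Sigma'=o_{\PP}(\sqrt T)$. As the total variation distance between $\Pi$ and $\Pi+j$ is at most $K|j|/\sqrt T$, the claim follows.
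\end{proof}

We define two auxiliary laws. Under both, $(m,\tau)$ is distributed as under $Q_n$, the $Y_i$ are i.i.d.\ given $(m,\tau)$, and $X_i=\tau Y_i/\sum_jY_j$. Under $P_n^\circ$ the $Y_i$ have hazard rate $1$, and under $Q_n^\circ$ they have hazard rate $1+\delta$. For a residual test of asymptotic level $\alpha$, Theorem \ref{thm1} and Lemma \ref{lem:mix} give
\begin{equation}\label{reduce}
\E_{Q_n}\varphi_n=\E_{Q_n^\circ}\varphi_n+o(1),\qquad\limsup_{n\to\infty}\E_{P_n^\circ}\varphi_n\le\alpha .
\end{equation}
With $\psi=\DD\delta$ we have
\[
\log\frac{dQ_n^\circ}{dP_n^\circ}=\sum_{i\le m}\Big(\log(1+\delta(Y_i))-\int_0^{Y_i}\delta\Big)=\sum_{i\le m}\psi(Y_i)-\frac{1+o(1)}2\sum_{i\le m}\delta^2(Y_i).
\]
We evaluate this under $P_n^\circ$, conditionally on $m$, using that $m/T\to1$ in probability. By \eqref{iso} and \eqref{delta}, $\psi(Y_i)$ is centred and $T\|\psi\|_e^2=T\|\delta\|_e^2\to J$. The bound $|\psi(y)|\le\rho\eps(1+y)$ implies Lindeberg's condition. Since $\|\delta\|_\infty\to0$, we also have $\sum\delta^2(Y_i)\to J$ in probability. Hence
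\begin{equation}\label{lan}
\log\frac{dQ_n^\circ}{dP_n^\circ}=\sum_{i\le m}\psi(Y_i)-\frac J2+o_{\PP}(1),\qquad\sum_{i\le m}\psi(Y_i)\xrightarrow{\ \mathcal L\ }\mathcal N(0,J).
\end{equation}
The Neyman--Pearson lemma, Le Cam's third lemma \citep[Chapter 6]{V98} and \eqref{reduce} give the upper bound. For $J>0$ they also show that the stated test attains it. Its level follows from the same central limit theorem, because under $P_{\theta_n,n}$ the $Y_i$ are i.i.d.\ standard exponential given $m$, and $m/T\to\theta$. \qed

\subsection{Proof of Theorem \ref{thm3}}

We first work under $P_n^\circ$, or under $P_{\theta_n,n}$ with $\theta_n\to\theta$. Let $\bar Y$ be the mean of $Y_1,\dots,Y_m$. The estimated increments are $sY_i$, where
\[
s=\frac\tau{T\bar Y}=1-(\bar Y-1)+o_{\PP}(T^{-1/2}).
\]
The second derivative of $s\mapsto e^{-usy}$ is bounded for $s\ge1/2$, uniformly in $u,y\ge0$. Moreover $m^{-1}\sum uY_ie^{-uY_i}\to u/(1+u)^2$ in probability, both in $\HH$ and for each $u$. A Taylor expansion gives, in both senses,
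\begin{equation}\label{lin}
\sqrt m\,G_n(u)=\frac1{\sqrt m}\sum_{i\le m}k_u(Y_i)+o_{\PP}(1),\qquad k_u(y)=e^{-uy}-\frac1{1+u}+\frac{u(y-1)}{(1+u)^2}.
\end{equation}
Let $e_u(y)=e^{-uy}$. From $\DD e_u=((1+u)e_u-1)/u$ and $\DD1(y)=1-y$ we obtain the identity
\[
k_u=\frac{u^2}{(1+u)^2}\,\DD^2e_u .
\]
By \eqref{iso}, $\langle k_u,k_v\rangle_e=u^2v^2(1+u)^{-2}(1+v)^{-2}\langle e_u,e_v\rangle_e$, which is the covariance of $\GG_0$. Since $|k_u(y)|\le2+y$, the central limit theorem in $\HH$ shows that $\sqrt m\,G_n$ converges weakly to $\GG_0$.

In particular, $\sqrt T\|G_n\|$ converges weakly to $\theta^{-1/2}\|\GG_0\|$ under $P_{\theta_n,n}$, for every sequence $\theta_n\to\theta$. The variable $\|\GG_0\|^2$ is a non-trivial weighted sum of independent $\chi^2_1$ variables, so its distribution function is continuous and strictly increasing on $[0,\infty)$. Consequently the bootstrap critical value tends to $\theta^{-1/2}q_\alpha$ in probability whenever $\hat\theta_n\to\theta$ in probability. This proves the claim on the level. It also shows that the critical value tends to $q_\alpha$ under $Q_n$, for which Condition \ref{cond1}(a) suffices by \eqref{mart}.

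Finally, \eqref{iso} and \eqref{delta} give $\|\sqrt T\psi-\DD^2h\|_e\to0$. We may therefore replace $\psi$ by $T^{-1/2}\DD^2h$ in \eqref{lan}. So $\sqrt TG_n$ and the log-likelihood ratio are jointly asymptotically Gaussian under $P_n^\circ$, with cross covariance
\[
\langle k_u,\DD^2h\rangle_e=\frac{u^2}{(1+u)^2}\,\langle e_u,h\rangle_e .
\]
By Le Cam's third lemma, $\sqrt TG_n$ converges weakly to $\GG_h$ under $Q_n^\circ$. Theorem \ref{thm1} transfers this to $Q_n$. \qed

\subsection{Proof of Lemma \ref{lem:full}}

We begin with two consequences of Condition \ref{cond2}. A substitution and $b_n=O(a_n)$ show
\begin{equation}\label{condb}
\int_0^\infty(1+a_nt)^{3/2}|g_n''(t)|\,dt\le K\eta_n\sqrt{b_n}\,a_n^{3/2}.
\end{equation}
Counting the ancestors in an interval $\Delta\subset[0,T]$ which have a child in $\Delta$ gives
\begin{equation}\label{pairs}
\nu\{C:|C\cap\Delta|\ge2\}\ge(1-\eta_0)\int_0^{|\Delta|}\big(1-e^{-H(y)}\big)dy\ge\kappa\int_0^{|\Delta|}H(y)\,dy,
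\end{equation}
where now $H(y)=\eta_n\int_0^{b_ny/T}g_\circ$.

(a) The Kullback--Leibler divergence of $P_{1,n}$ from $Q_n$ is
\[
\E_{P_{1,n}}\int_0^T(\lambda-1-\log\lambda)\,dt\le\E_{P_{1,n}}\int_0^T\frac{\xi^2}\lambda\,dt\le\frac{I_n}{1-\eta_0}.
\]
By the data processing inequality, a consistent test forces this to diverge.

Conversely, let $I_n\to\infty$. Split $[0,T]$ into $k=\lceil b_n\rceil$ intervals $\Delta_j$ of length $l=T/k\ge\kappa$, and put $F=\sum_j\tN(\Delta_j)^2-m$. Since $H(l/2)\ge\kappa\eta_n$, \eqref{pairs} gives
\[
\E F=\int\sum_j|C\cap\Delta_j|\big(|C\cap\Delta_j|-1\big)\,\nu(dC)\ge\kappa T\eta_n .
\]
Adding $C$ changes $F$ by at most $K\sqrt l\,|C|+|C|^2$ in $L^2$. Hence $\Var F\le KTl$ by \eqref{clus} and \eqref{poin}. The statistic $\hat F=\sum_j(N(\Delta_j)-m/k)^2-m$ differs from $F$ by $(m-T)^2/k=O_{\PP}(l)$. Thus $\hat F/\sqrt{Tl}\ge\kappa\sqrt{I_n}-O_{\PP}(1)$ under $Q_n$. Under $P_{\theta_n,n}$ the same computation, with $N$ centred at its own mean, gives $\hat F/\sqrt{Tl}=O_{\PP}(1)$. Rejecting for $\hat F/\sqrt{Tl}>I_n^{1/4}$ therefore makes both error probabilities vanish.

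(b) Here $\eta_n\to0$, and Condition \ref{cond1}(b) holds by \eqref{condb}. We work under $P_{1,n}$. This is a cluster process with one-point clusters, so the proof of Lemma \ref{lem:reg} gives $\sup|\xi|\to0$ in probability. We have $\E\int_0^T\xi^2dt=\int_0^1(1-t)g_n^2(t)dt\to I$. Adding a point changes $\int_0^T\xi^2dt$ by at most $2\eta_n\|g\|_2+\|g\|_2^2$ in $L^2$, where $\|g\|_2^2=I_n/T$. By \eqref{poin}, $\int_0^T\xi^2dt\to I$ in probability. Furthermore, $T^{-1/2}\int_0^T\xi\,dt$ is centred with variance at most $\eta_n^2$. The martingale central limit theorem \citep{R80} shows that $\int\xi\,d\tN$ and $(m-T)/\sqrt T$ converge jointly to independent centred normal variables with variances $I$ and $1$. Also,
\[
\log\frac{dQ_n}{dP_{1,n}}=\int\log(1+\xi)\,dN-\int\xi\,dt=\int\xi\,d\tN-\frac I2+o_{\PP}(1).
\]
The Neyman--Pearson lemma gives the bound, and rejecting for $\int\xi\,d\tN>z_\alpha\sqrt I$ attains it.

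By asymptotic independence and Le Cam's third lemma, the rejection probability under $P_{\theta,n}$ tends to $\alpha$ uniformly over $|\theta-1|\le K/\sqrt T$, for every $K$. It then does so over $|\theta-1|\le2K_n/\sqrt T$ for some $K_n\to\infty$. If we reject only when in addition $|m-T|\le K_n\sqrt T$, the limiting power is unchanged, and Chebyshev's inequality controls the level for all other $\theta$ in a bounded set. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

Under Condition \ref{cond2} we have $g_n\le\gamma_n\le Kg_n(0)$, and $g_n(t)\ge g_n(0)/2$ for $t\le\kappa/a_n$. Thus $J_n\asymp g_n^2(0)/a_n$. If this is bounded, then $\eta_n\sqrt{b_n}\le\sqrt{\eta_nb_n}=O(a_n^{1/4})$, and Condition \ref{cond1} holds by \eqref{condb}. Theorem \ref{thm2}, applied along subsequences, proves part (a) of Corollary \ref{cor1} and the necessity in part (b).

Now let $g_n(0)/\sqrt T\to\infty$. For an interval $\Delta\subset[0,T]$ of length $x$,
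\[
-\log\PP(N(\Delta)=0)=\nu\{C:C\cap\Delta\ne\emptyset\}\le x-\nu\{C:|C\cap\Delta|\ge2\}.
\]
As $H(1/2)\ge\kappa g_n(0)/T$, \eqref{pairs} gives $\PP(N(\Delta)=0)\ge e^{-x}\big(1+\kappa g_n(0)T^{-1}1_{\{x\ge1\}}\big)$. Put $X_{m+1}=T-\tau$ and $F(u)=\sum_{i\le m+1}e^{-uX_i}$. For $u>0$,
\[
F(u)=m+1-uT+u^2\int_0^Te^{-ux}\sum_{i\le m+1}(X_i-x)_+\,dx,
\]
and the inner sum has expectation $\int_0^{T-x}\PP(N(s,s+x)=0)\,ds$. Using the excess probability only for $x\in[1,2]$, we get
\[
\E F(u)\ge\frac T{1+u}+\kappa g_n(0)u^2e^{-2u}.
\]
An additional point changes $F(u)$ by at most $2$, so $\Var F(u)\le KT$ uniformly in $u$. Moreover $|e^{-uX_im/T}-e^{-uX_i}|\le|\log(m/T)|=O_{\PP}(T^{-1/2})$. It follows that
\[
\sqrt T\int_0^\infty G_n(u)\beta(u)\,du\ge\kappa\,\frac{g_n(0)}{\sqrt T}-O_{\PP}(1).
\]
By the Cauchy--Schwarz inequality, $\sqrt T\|G_n\|\to\infty$ in probability, while the critical value tends to $q_\alpha$. This completes the proof of Corollary \ref{cor1}.

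In Corollary \ref{cor2}, Condition \ref{cond1} holds by the first paragraph, and $u_0>0$ forces $\eta_n\to0$. In both cases \eqref{expo} shows that $\sqrt{a_n}\,\bar\gamma_n$ converges in $\|\cdot\|_e$ to $h=\sqrt J\,e_{u_0}/\|e_{u_0}\|_e$, where $\|e_{u_0}\|_e^2=1/(1+2u_0)$. Under $P_n^\circ$ and under the null hypothesis, each of the two tests compares
\[
\frac1{\sqrt m}\sum_{i\le m}\frac{\DD^2e_{u_0}(Y_i)}{\|e_{u_0}\|_e}+o_{\PP}(1)
\]
with $z_\alpha$. For (a) this is \eqref{lin}. For (b) it follows from $\DD^21(y)=1-2y+y^2/2$ and
\[
\frac1m\sum_{i\le m}(sY_i)^2-2=\frac1m\sum_{i\le m}(Y_i^2-4Y_i+2)+o_{\PP}(T^{-1/2}).
\]
The statistic is asymptotically standard normal, and by \eqref{iso} its limiting covariance with the log-likelihood ratio in \eqref{lan} is $\sqrt J$. Le Cam's third lemma and Theorem \ref{thm1} give the power $\Phi(\sqrt J-z_\alpha)$. Finally, in case (a) we have $I_n=\eta_n^2b_n/2$ and $J_n\sim\eta_n^2b_n^2/(a_n+2b_n)$, so that $J_n/I_n\to2u_0/(1+2u_0)$. \qed

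\end{document}
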